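# The Memory Spectrum of Regret Matching

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how the long-run behavior of regret matching with finite memory depends on the length of the memory. The memory spectrum of a game is the set of lengths for which play converges almost surely to a pure Nash equilibrium from every initial history. We show that a nonempty set of positive integers is the spectrum of some game if and only if it is cofinite and closed under taking multiples. Each such set is the spectrum of an open set of three-player games, so longer memory can robustly destroy convergence. Two-player games obey a further restriction, but they realize every such set whose least element is at least six. Finally, the profiles supported by the recurrent classes stop changing once memory is long enough, but no computable function of the payoffs says how long is enough.

**Keywords** Regret matching · Finite memory · Recurrent classes · Nash equilibria · Undecidability

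## 1 Introduction

We study the regret matching process with finite memory of Saran and Serrano [10]. Players recall the last $m$ action profiles. A player may abandon her current action for another one if the substitution would have raised her payoff over the remembered periods in which she used the current action. She may also stay put. Saran and Serrano show that in games that are weakly acyclic under better replies, play converges to a pure Nash equilibrium whatever the value of $m$. They also give an example in which a memory of 100 periods takes play to a profile that is not recurrent with a memory of one period. Memory can therefore open routes that better replies do not offer. This suggests the question of this paper: *for which memory lengths does play in a given game find an equilibrium?*

We call the set of these lengths the *memory spectrum* of the game. One might expect a threshold, with convergence exactly when memory is long enough. It turns out that memory lengths are ordered by divisibility. If a length works, then so do its multiples, and so do all sufficiently large lengths. Our main result is that there is no other restriction. For instance, there is a $2\times2\times3$ game in which players who recall two periods always reach the unique pure equilibrium, while players who recall 99 periods can miss it forever. The result survives small changes in the payoffs.

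Three players are needed for the full characterization. With two players, if a memory of two periods works, then so does every longer one. Restrictions of this kind arise only from very short memories: every spectrum whose least element is at least six also occurs with two players.

We then ask how much memory may be needed. We show that it is undecidable whether the spectrum of a three-player game is empty, even when the action sets are fixed. Saran and Serrano obtain only a necessary condition for the recurrent classes in general games. Our result implies that no algorithmically checkable condition on the payoffs characterizes the profiles that are recurrent under long memory.

### 1.1 Related Literature

Regret matching is due to Hart and Mas-Colell [3], whose players never forget. The closest work to ours is Saran and Serrano [10], to which we return in Sect. 5. We take from them the model and the observation that inertia reduces the study of recurrence to monomorphic states. Young [12] and Marden et al. [6] prove convergence of related processes, with finite and fading memory respectively, under weak acyclicity assumptions. These results give sufficient conditions and do not describe the set of memories that work in a given game.

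Hart and Mas-Colell [4] show that two periods of recall allow a suitably designed uncoupled rule to find a pure equilibrium whenever one exists. Jaggard et al. [5] determine the recall needed by randomized rules for every size of game. In these papers more recall cannot hurt, since the rule may ignore it. Here the rule is given and only its window varies. Zapechelnyuk [13] and Schneider and Vodrahalli [11] show that standard no-regret rules can lose their guarantees when run on a sliding window, however long. Their subject is one player's payoff against the environment.

Andrade et al. [1] prove that reachability is undecidable for replicator dynamics, whose state space is a continuum. Our process is a finite Markov chain for each $m$, and undecidability comes from asking about all $m$ at once. We reduce from the emptiness problem for probabilistic automata. It was shown undecidable by Nasu and Honda [7]; see Rote [8] for the history and Rote [9] for the version we use. Blondel and Tsitsiklis [2] used the same problem to prove undecidability results on the growth of matrix products.

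### 1.2 Plan of the Paper

Section 2 recalls the process, and Sect. 3 defines the memory spectrum. The results are stated in Sect. 4 and compared with the known characterizations in Sect. 5. The proofs are in Sect. 6.

## 2 The Process

Let $G$ be a finite game in normal form with payoff functions $\pi_i$. Fix $m\in\mathbb N=\{1,2,\dots\}$. A *state* is a list $(a^{t-m+1},\dots,a^t)$ of $m$ action profiles. For an action $b\ne a_i^t$ of player $i$, her *regret sum* is

$$R_i(b)=\sum_{\substack{t-m<k\le t\\ a_i^k=a_i^t}}\big[\pi_i(b,a^k_{-i})-\pi_i(a^k)\big].$$

We call the summands *terms*. In period $t+1$ the players move independently, with probabilities that depend only on the state. Player $i$ switches to $b$ with positive probability if and only if $R_i(b)>0$. She always repeats $a_i^t$ with positive probability, a property called *inertia*. Nothing below depends on the values of the positive probabilities.

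A *better reply* is an action that pays strictly more than the one played. We use the following observation throughout.

> A player can switch from $a_i$ to $b$ only if she remembers a period in which she played $a_i$ and $b$ was a better reply.

The *support* of a recurrent class is the set of profiles that appear in its states. A state is *monomorphic* if it consists of $m$ copies of one profile.

## 3 Accessibility and the Memory Spectrum

**Definition 3.1** For profiles $a$ and $b$, write $a\to_m b$ if, with memory $m$ and starting from the monomorphic state of $a$, the profile $b$ is played at some time with positive probability.

By inertia, every state leads to the monomorphic state of its last profile. Hence $\to_m$ is reflexive and transitive, and the supports of the recurrent classes are the minimal nonempty sets closed under $\to_m$.

A *better-reply path* is a sequence of profiles in which, at each step, every player who changes her action moves to a better reply. If such a path leads from $a$ to $b$, then $a\to_m b$ for every $m$.

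**Definition 3.2** The *memory spectrum* $S(G)$ is the set of $m\in\mathbb N$ such that, from every initial state, play with memory $m$ almost surely settles on a pure Nash equilibrium.

The monomorphic state of a pure equilibrium is absorbing. Thus $m\in S(G)$ if and only if for every profile $a$ there is a pure equilibrium $b$ with $a\to_m b$.

**Definition 3.3** A set $S\subseteq\mathbb N$ is *admissible* if $\mathbb N\setminus S$ is finite and $S$ contains all multiples of its elements.

## 4 Results

We begin with what holds in every game.

**Proposition 4.1** *If $a\to_m b$, then $a\to_n b$ for every multiple $n$ of $m$ and for every sufficiently large $n$.*

Since there are finitely many pairs of profiles, we obtain the following.

**Corollary 4.2** *For every game, $S(G)$ is empty or admissible. Moreover, the relation $\to_m$, and hence the family of supports of recurrent classes, is the same for all sufficiently large $m$.*

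We call these eventual supports the *long-memory supports*. Before they are attained, more memory can be harmful.

**Example 4.3** In the game of Fig. 1, player 1 picks the row, player 2 the column, and player 3 the matrix. The only pure equilibrium is (Go, Go, $\star$), which is strict.

| $L$ | Stay | Go |
|---|---|---|
| **Stay** | $0,\ 0,\ 0$ | $0,\ 0.505,\ 0$ |
| **Go** | $-0.495,\ 0,\ 1$ | $-99,\ -99,\ 0$ |

| $R$ | Stay | Go |
|---|---|---|
| **Stay** | $0,\ 0,\ 1$ | $0,\ -0.495,\ 1$ |
| **Go** | $0.505,\ 0,\ 0$ | $-99,\ -99,\ 0$ |

| $\star$ | Stay | Go |
|---|---|---|
| **Stay** | $0,\ 0,\ -1$ | $0,\ 1,\ -1$ |
| **Go** | $1,\ 0,\ -1$ | $1,\ 1,\ 1$ |

**Fig. 1** A game in which memory 2 leads to equilibrium and memory 99 does not

Start at (Stay, Stay, $L$) and let player 3 move to $R$. Player 1 is willing to go when $R$ fills more than 49.5% of the memory. Player 2 is willing to go when it fills less than 50.5%. If $m\le 99$, the payoff $-99$ prevents either of them from following the other, so they must go in the same period. This requires a fraction with denominator $m$ strictly between $0.495$ and $0.505$. As the proof of the next proposition shows, there is no other route, and

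$$S(G)=\{2,4,6,\dots,100\}\cup\{m:m>100\}.$$

Our main result is the converse of Corollary 4.2.

**Proposition 4.4** *A nonempty set $S\subseteq\mathbb N$ is the memory spectrum of some game if and only if it is admissible. For every admissible $S$, there are action sets for three players and a nonempty open set of payoffs on which $S(G)=S$ and $G$ has a unique pure Nash equilibrium, which is strict.*

In particular, convergence with memory $m$ implies convergence with memory $n$ in all games if and only if $m$ divides $n$. Indeed, the integers that do not divide $n$ form an admissible set.

### 4.1 Two-Player Games

In Example 4.3, two players evaluate the same two profiles while a third moves between them. This cannot happen with two players, and the spectrum of the example cannot occur either.

**Proposition 4.5** (a) *If $G$ has two players and $2\in S(G)$, then $S(G)$ contains every $m\ge2$.*

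(b) *Every admissible set whose least element is at least $6$ is the spectrum of a two-player game with a unique pure Nash equilibrium, which is strict.*

We do not have a full classification of the two-player spectra that contain a number below six.

### 4.2 How Much Memory Is Enough?

For given $m$ and rational payoffs, one can decide whether $m\in S(G)$ by examining a finite graph. The spectrum as a whole is a different matter.

**Proposition 4.6** *There are fixed action sets for three players such that no algorithm decides, given integer payoffs, whether $S(G)$ is empty. This holds even among games with a unique pure Nash equilibrium, which is strict.*

In the proof, the numbers of periods spent at certain profiles form a vector. One player accumulates negative regret sums that are linear in this vector, and she must later work them off one at a time. The times she needs form a new vector, which another player records in the same way. Play thus multiplies matrices. The equilibrium is accessible only if some product makes the durations short enough for an old regret to be still remembered.

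A computable bound on the least element of $S(G)$ would reduce the question in Proposition 4.6 to finitely many values of $m$. The long-memory supports would also answer it. This gives the following.

**Corollary 4.7** *Among these games, no computable function of the payoffs bounds $\min S(G)$ whenever $S(G)\neq\emptyset$, and no algorithm computes the long-memory supports.*

Unlike Proposition 4.4, the constructions for Propositions 4.5(b) and 4.6 use ties among payoffs. We do not know whether Proposition 4.6 holds for two players.

## 5 Connections with Saran and Serrano's Characterizations

Saran and Serrano [10] characterize the recurrent classes in two settings. The first is that of games that are weakly acyclic under better replies, meaning that a better-reply path leads from each profile to a pure equilibrium. In our terms this says that $1\in S(G)$. Their conclusion that $S(G)=\mathbb N$ is the case $m=1$ of closure under multiples.

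The second setting is a process in which players use a small random sample of their memory. Its supports are the minimal product sets closed under same-or-better replies, or minimal PCUSOBR sets. Without sampling, each such set still contains the support of a recurrent class [10, Proposition 4.1(a)]. If $S(G)\ne\emptyset$, each therefore contains a pure equilibrium and, by minimality, nothing else. Hence

$$G\text{ is weakly acyclic}\ \Longrightarrow\ S(G)\neq\emptyset\ \Longrightarrow\ \text{all minimal PCUSOBR sets are singletons}.$$

The two outer conditions can be checked on the finite graph of better replies. By Proposition 4.6, the middle one cannot be checked by any algorithm, so neither implication can be reversed. Sampling thus turns an undecidable question about long memory into a decidable one.

## 6 Proofs

*Proof of Proposition 4.1* Take a path $(a^t)_{-m<t\le T}$ that is possible with memory $m$, with $a^t=a$ for $t\le0$ and $a^T=b\neq a$. Let $\delta>0$ be the least regret sum used in its switches, and let $\Delta$ bound all payoff differences.

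Write $n=km+r$ with $k\ge1$ and $0\le r<m$. Replace $a^t$ by $k+1$ copies if $t$ is congruent modulo $m$ to one of $1,\dots,r$, and by $k$ copies otherwise. Any $m$ consecutive periods become exactly $n$ periods. At each switch, the new regret sum is $k$ times the old one plus at most $r$ of the old terms. It is therefore at least $k\delta-r\Delta$, which is positive if $r=0$ or $k>m\Delta/\delta$. The repetitions are possible by inertia. □

In the next two proofs, $S\ne\mathbb N$ is admissible, $F=\mathbb N\setminus S$, and $\bar n=\max F$. A profile *vetoes* a switch if its term is so negative that, for $m\le\bar n$, the switch is impossible while the profile is remembered.

*Proof of Proposition 4.4* Necessity is Corollary 4.2. For $S=\mathbb N$, take games with strictly dominant actions. Otherwise $1\in F$.

For $q\in S$, the number $1/q$ is not of the form $d/m$ with $d$ an integer and $m\in F$, since $q$ divides no element of $F$. Choose $0<\alpha_q<1/q<\beta_q<1$ so that $[\alpha_q,\beta_q]$ contains no such fraction. Fix $q_0\in S$. For all large $m$, the middle third of $[\alpha_{q_0},\beta_{q_0}]$ contains a fraction $d/m$. Let $Q$ consist of $q_0$ and the finitely many remaining elements of $S$. Then there is $\eta>0$ such that

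$$\text{for every } m\in S \text{ there are } q\in Q \text{ and } d\in\mathbb N \text{ with } \alpha_q+\eta\le d/m\le\beta_q-\eta. \tag{1}$$

Players 1 and 2 choose from $\{0\}\cup Q$, and player 3 from $\{0,\star\}\cup Q$. If $a_3=\star$, players 1 and 2 each get 1 from $q_0$ and 0 from any other action. If $a_3\ne\star$, they get 0 from action 0, and action $q\in Q$ pays

$$\pi_1(q,0,0)=-\alpha_q,\quad \pi_1(q,0,q)=1-\alpha_q,\quad \pi_2(0,q,0)=\beta_q,\quad \pi_2(0,q,q)=\beta_q-1,$$

and $-\bar n$ in all other cases. The payoffs of player 3 are as follows.

| | $a_3=0$ | $a_3\in Q$ | $a_3=\star$ |
|---|---|---|---|
| $a_1=0$ | $0$ | $1$ | $-1$ |
| $a_1\ne0,\ a_2=0$ | $1$ | $0$ | $-1$ |
| $a_1\ne0,\ a_2\ne0$ | $0$ | $0$ | $1$ |

The profile $a^*=(q_0,q_0,\star)$ is a strict equilibrium. Better replies lead to $a^*$ if $a_3=\star$ or if $a_1$ and $a_2$ are both nonzero. From all other profiles they lead to $(0,0,0)$:

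- If $a_1\ne0=a_2$, player 3 moves to 0 and then player 1 moves to 0.
- If $a_1=0$, player 3 moves to some $q\in Q$, player 2 moves to 0, and player 1 moves to $q$. This gives the previous case.

Here and below, a move is skipped if the player is already there. Since player 3 has a better reply at $(0,0,0)$, the profile $a^*$ is the only pure equilibrium. It remains to determine when $(0,0,0)\to_m a^*$.

Let $m\in S$, and take $q,d$ from (1). From the monomorphic state of $(0,0,0)$, let $(0,0,q)$ be played $d$ times. The regret sums of players 1 and 2 for $q$ are then $d-\alpha_qm$ and $\beta_qm-d$. Both are at least $\eta m$. So both players can switch, and $a^*$ is accessible.

Let $m\in F$, start from the same state, and suppose that $t+1$ is the first period in which $a_1$ and $a_2$ are both nonzero. Until then $\star$ is strictly worst for player 3, so it has not been played. In period $t$ some player $i\in\{1,2\}$ plays 0 and then switches to some $q$. Every profile with $a_i=0$ and $a_3\neq\star$, other than $(0,0,0)$ and $(0,0,q)$, vetoes this switch. Hence the other player also plays 0 in period $t$ and also switches, and the same reasoning applies to her.

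In each remembered period at least one of the two played 0, and so, by the vetoes, both did. Let $q$ now be the action chosen by player 1. The memory consists of $d$ copies of $(0,0,q)$ and $m-d$ copies of $(0,0,0)$, with $d/m>\alpha_q$. Since $d>0$, player 2 must choose $q$ as well, so $d/m<\beta_q$. This contradicts the choice of $\alpha_q$ and $\beta_q$.

Finally, changing every payoff by at most $\varepsilon$ changes a regret sum by at most $2\varepsilon m$. We have used only strict payoff comparisons, the uniform margin $\eta$, and finitely many strict inequalities for $m\in F$. The last include the positive distance from $[\alpha_q,\beta_q]$ to the fractions $d/m$. All of these survive for small $\varepsilon$. □

*Proof of Proposition 4.5* (a) By Proposition 4.1, it suffices to show that $a\to_2b$ implies $a\to_nb$ for $n=2k+1\ge3$. Let $z_0=a,z_1,z_2,\dots$ be possible with memory 2 from the state $(a,a)$. We show that $a\to_nz_t$ by induction on $t$.

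Let $s<t$ be the largest index such that every switch from $z_s$ to $z_{s+1}$ is to a better reply. The index 0 has this property. By induction, it suffices to show that $z_s\to_nz_t$. This is clear if $s=t-1$.

Otherwise, for each $u$ with $s<u<t$, some player $i_u$ switches after $z_u$ to an action that is not a better reply. Her term from $z_{u-1}$ must be present and positive. So between $z_{u-1}$ and $z_u$ she kept her action and her opponent switched. For $u\ge s+2$, it follows that $i_u\ne i_{u-1}$, and that $z_{u-2}$ differs from $z_u$ in both coordinates.

With memory $n$, start from the monomorphic state of $z_s$ and play each of $z_{s+1},\dots,z_{t-1}$ for $k$ periods. After the copies of $z_{s+1}$, the regret sum of player $i_{s+1}$ is $k$ times the old one plus a positive term. Her opponent's sums are $k$ times the old ones. After the copies of $z_u$ with $u\ge s+2$, the single remembered copy of $z_{u-2}$ enters neither player's sums, which are again $k$ times the old ones. Thus every switch remains possible.

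(b) Let $Q\subseteq S$ be a finite set, to be chosen below, and let $K=\bar n\max Q$. For each $q\in Q$, the game has a separate block of four rows and four columns, shown in Fig. 2. There

$$\theta=1-\frac1{q\bar n},\qquad b=\frac{q-1}{\theta},\qquad c=\frac b\theta .$$

| | $X$ | $Y$ | $Z$ | $Z'$ |
|---|---|---|---|---|
| $U$ | $0,\ 1$ | $1-\theta q,\ 0$ | $q,\ 0$ | $0,\ 1$ |
| $M$ | $\theta,\ 0$ | $0,\ b$ | $-K,\ 0$ | $-K,\ 0$ |
| $D$ | $0,\ -K$ | $1,\ 0$ | $0,\ c$ | $0,\ c-\theta$ |
| $E$ | $\theta,\ -K$ | $0,\ -K$ | $q-\theta^2(q-5),\ 0$ | $-K,\ -K$ |

**Fig. 2** The block for $q$

Each player has two further actions, $O$ and $\star$.

- Row $O$ pays $2K$ against every block column.
- Against column $O$, row $O$ pays 0 and every row $U$ pays 1.
- Column $O$ pays 0 against row $O$ and against every row $U$.
- Row $\star$ pays 0 against every column $Z'$, and both players get 1 at $(\star,\star)$.

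All remaining payoffs are $-K$. Better replies lead from every profile to $(\star,\star)$ or to $(O,O)$. They lead from $(O,O)$ to $(U,X)$ in any block, and from $(E,Z')$ to $(\star,\star)$. So $(\star,\star)$, which is strict, is the only pure equilibrium. Within a block, write

$$z_0=(U,X),\ z_1=(M,X),\ z_2=(M,Y),\ z_3=(D,Y),\ z_4=(D,Z),\ z_5=(U,Z).$$

Suppose that, from the monomorphic state of $z_0$, the profiles $z_1,\dots,z_5$ are played for $d_1,\dots,d_5$ periods, where $\sum_j d_j<m$, and that both players then switch to $(E,Z')$. The required regret sums are positive exactly when

$$(q-1)d_1>\theta(m-d_1),\qquad d_{j+1}>\theta d_j\quad(1\le j\le4),\qquad m-\sum_{j=1}^5d_j>\theta(q-5)d_5. \tag{2}$$

For $m=q\ge6$, these inequalities hold with all $d_j=1$. They do not involve $K$, and by the stretching in the proof of Proposition 4.1 they are solvable for all large $m$. Let $Q$ consist of one $q_0\in S$ and the finitely many $m\in S$ for which (2) is not solvable with $q=q_0$. Then $S\subseteq S(G)$.

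Now let $m\in F$, and start from the monomorphic state of $(O,O)$. We follow all possible paths and show that $(E,Z')$ is never played. Apart from row $O$, the better replies at the relevant profiles are as follows.

| Profile | Better replies | Profile | Better replies |
|---|---|---|---|
| $z_0$ | $M,E$ | $z_5$ and $(U,O)$ | $X,Z'$ |
| $z_1$ | $Y$ | $(E,X)$ | $Z$ |
| $z_2$ | $D$ | $(E,Z)$ | $U$ |
| $z_3$ | $Z,Z'$ | $(D,Z')$ | $Z$ |
| $z_4$ | $U,E$ | $(U,Z')$ | none |

Play first moves to some $(U,O)$. The column player's switch is vetoed until $(O,O)$ is forgotten. She then moves to $X$, or to $Z'$, after which only row $O$ is available. Whenever the row player moves to $O$, her departure is vetoed until the state is again the monomorphic state of $(O,O)$. So it suffices to follow play in one block until she moves to $O$.

Call a state *fresh* if:

- its last profile is $z_0$;
- it contains none of $z_1,\dots,z_4,(E,X),(E,Z)$; and
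- its latest profile other than $z_0$, if there is one, is $z_5$ or $(U,O)$.

Entry through $X$ gives a fresh state. In a fresh state only the row player can switch. If she moves to $E$, play continues with $(E,X)$ and then $(E,Z)$. If she moves to $M$, the state must be monomorphic, since $z_5$ and $(U,O)$ veto that switch. Play then continues with $z_1,z_2,z_3$ and stays in $\{D\}\times\{Z,Z'\}$ until she leaves $D$, which requires a period of $z_4$.

In both cases, unless $(E,Z')$ occurs, play next remains in $\{U,E\}\times\{Z,Z'\}$ until the column player returns to $X$. This is because $z_5$ and $(U,Z')$ veto the switch to $M$. The return to $X$ is vetoed by $z_4$ and by $(E,Z)$. It therefore takes place from $z_5$, after those profiles and all earlier ones have been forgotten. The row player cannot switch within the block at that moment, so the new state is fresh.

Consider the first occurrence of $(E,Z')$. A switch to $E$ is vetoed in column $Z'$, and a switch to $Z'$ is vetoed by $(E,Z)$. The column player cannot move to $Z'$ from $z_4$, because no $z_5$ is remembered then. Hence both players switch from $z_5$.

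The row player's switch requires that $z_0$ be remembered, so every period since the last fresh state is remembered. None of these periods is $(E,Z)$, by the veto. Thus play left a monomorphic state through $M$, and the row player later moved from $D$ to $U$. Let $d_j$ count the periods of $z_j$ since that state. The switches made imply (2). Indeed, leaving $Y$ for $Z'$ is harder than leaving it for $Z$, and periods in column $Z'$ add no positive term to the sums involved.

For integers $u$ and $0\le v\le q\bar n$, the inequality $u>\theta v$ implies $u\ge v$. So (2) gives $d_1\le\dots\le d_5$ and

$$qd_1\ \ge\ m\ \ge\ \sum_{j=1}^5d_j+(q-5)d_5\ \ge\ qd_1 .$$

Hence $q$ divides $m$, which contradicts $m\in F$. Play therefore never reaches $(\star,\star)$. □

*Proof of Proposition 4.6* We use the following theorem of Rote [9, Theorem 1(c)], with the matrices transposed. Let $d=18$ and $\lambda=1/18$. Given rational column-stochastic $d\times d$ matrices $P_1,P_2$, a rational probability vector $p$, and $f\in\{0,1\}^d$, it is undecidable whether some finite, possibly empty, product $P$ of the two matrices satisfies $f\cdot Pp>\lambda$.

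Put $h_l=1+(1-f_l)/(1-\lambda)\ge1$. The condition becomes

$$h\cdot Pp<2. \tag{3}$$

We construct a game with rational payoffs, and with action sets depending only on $d$, whose spectrum is nonempty if and only if (3) holds for some $P$. Clearing denominators then gives integer payoffs.

*Step 1: The game.* Take a directed graph made of three cycles of length 8 that share one node, 0, and are otherwise disjoint. The *main* cycle has nodes $0,\dots,7$ and arcs $e_k=(k,k+1)$, read modulo 8. Attach a matrix $L_e$ to each arc. Set

$$L_{e_1}=\operatorname{diag}(h),\qquad L_{e_4}=3I,\qquad L_{e_5}=I/3,\qquad L_{e_7}=p\mathbf 1^{\top}.$$

The first arcs of the other two cycles carry $P_1$ and $P_2$, and all remaining arcs carry $I$. Put $\kappa(e_4)=3$, $\kappa(e_5)=1/3$, and $\kappa(e)=1$ otherwise. Every column sum of $L_e$ is at least $\kappa(e)$.

Player 1 owns the nodes at odd distance from 0, and player 2 owns the others. For each node $v$, its owner has the actions

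$$A_v=\{W_v,V_v,(v,0),\dots,(v,d)\}.$$

For each arc $e$, player 3 has the actions

$$C_e=\{[e,0],\dots,[e,d],B_e\}.$$

These actions are all distinct, with one exception: **$B_{e_1}$ and $[e_4,0]$ are the same action**. Every player also has an action $\star$.

For an arc $e=(v,w)$, call the owner of $v$ the *reader* and the owner of $w$ the *watcher*. We list actions in the order reader, watcher, player 3. The letter $u$ denotes a successor of $w$. The arc determines the following payoffs.

- *Reader.* Against $(W_w,[e,l])$, the actions $(v,0),\dots,(v,l)$ pay 1, and $V_v$ pays 2 if $l\ge1$. Against $(W_w,B_e)$, the action $W_v$ pays 1. Against $(V_w,c)$ with $c\in C_e$, every $W_u$ pays 1.
- *Watcher.* Suppose that player 3 plays $c\in C_e$ and that the reader plays an action in $A_v$ or some $W_u$. Then $(w,i)$ pays $-L_e(i,l)$ if $i\ge1$ and $c=[e,l]$ with $l\ge1$, and it pays $-3$ otherwise. Also, $V_w$ pays 1 if the reader plays $(v,d)$.
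- *Player 3.* Against $(V_v,W_w)$ or $(W_v,W_w)$, the action $[e,0]$ pays 1. Against $((v,i),W_w)$, the action $B_e$ pays 1, and $[e,i+1]$ pays 2 if $i<d$. Against $(a,V_w)$ with $a\in A_v$, every action in $C_e$ pays 1.

Player 3 gets 1 from $\star$ against every pair not covered by her rules. Players 1 and 2 get 1 from $\star$ whenever player 3 plays $\star$. Player 2 also gets 1 from $\star$ against $(W_5,[e_2,0])$. All unspecified payoffs are 0.

For each player, the rules of different arcs concern different pairs of opposing actions. For the shared action, this is because the rules of $e_1$ involve only nodes $1,2,3$, and those of $e_4$ only nodes $4,5,6$.

The *standard path* along $e$ starts at $(V_v,W_w,[e,0])$. For $i=0,\dots,d$ in turn, it visits

$$((v,i),W_w,[e,i]),\qquad((v,i),W_w,B_e),\qquad\text{and, if } i<d,\quad (W_v,W_w,[e,i+1]).$$

It ends with $((v,d),V_w,B_e)$ and $(W_u,V_w,B_e)$, after which the standard path along $(w,u)$ begins. Every switch on it is to a better reply that gains at least 1.

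From a pair of actions of players 1 and 2 that is not covered by the rules for player 3, better replies lead to the strict equilibrium $a^*=(\star,\star,\star)$. From a covered pair, they lead onto a standard path:

- From $(V_v,W_w)$ or $(W_v,W_w)$, player 3 moves to $[e,0]$ and the reader moves to $(v,0)$.
- From $((v,i),W_w)$ with $i<d$, player 3 moves to $[e,i+1]$ and the reader moves to $V_v$. This gives the first case.
- From $((v,d),W_w)$, player 3 moves to $B_e$.
- From $(a,V_w)$, player 3 moves into $C_e$ and the reader moves to some $W_u$. This gives the first case for the arc $(w,u)$.

So $a^*$ is the only pure equilibrium. Since the graph is strongly connected, all standard profiles lead to one another. Hence $m\in S(G)$ if and only if $z\to_m a^*$ for one, or equivalently every, standard profile $z$.

*Step 2: If (3) holds for some $P$, then $S(G)\neq\emptyset$.* Start from the monomorphic state of $z=(W_5,W_6,[e_5,d])$. Finish the standard path along $e_5$. Then follow the standard paths along $e_6,e_7$, around the two other cycles in the order that produces $P$, and along $e_0,\dots,e_3$.

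Assign a vector $y$ to each traversal of an arc, starting with the $d$-th unit vector on $e_6$. If $y$ is assigned to a traversal of $e$, assign $L_ey$ to the next traversal. The coordinates of each vector sum to a number in $[1,2)$. On $e_2$ and $e_3$ the sum is $h\cdot Pp$.

Let $\Delta$ bound all payoff differences, and let $\Lambda\ge\Delta+1$ be an integer, so that

$$\Lambda^k>\Delta(1+\Lambda+\dots+\Lambda^{k-1}). \tag{4}$$

Hold the $k$-th profile after $z$ for $\Lambda^k$ *basic* periods. Hold each profile $(W_v,W_w,[e,i])$ for $my_i/4$ *extra* periods. Choose $m$ large and such that these numbers are integers. The number of basic periods does not depend on $m$, so each profile is held for fewer than $m$ periods. Each traversal lasts at least $m/4$ periods, so earlier visits to a node are forgotten before the node is used again.

We check the regret sum at the end of each holding time. By (4), the basic periods of the current profile outweigh all earlier basic periods. In an extra period, or in an initial period of $z$, all players earn 0 and only the watcher's actions $(w,i)$ can pay less. Such periods therefore hinder only the switches from $W_w$ to $(w,i)$ in the next traversal.

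The extra periods on $e$ lower the sum for that switch by at most $m(L_ey)_i/4$. This is exactly the number of extra periods held before the switch, each of which contributes 1. The initial periods of $z$ hinder only the switch to $(6,d)$. At that switch at most $3m/4$ of them are remembered, each with term $-1/3$, and $m/4$ extra periods have been held. Thus the whole schedule is possible.

Next play $(V_4,W_5,[e_4,0])$ once. The traversals of $e_2$ and $e_3$ together took $\frac m2\,h\cdot Pp+O(1)$ periods. By (3), for large $m$ all copies of the last profile on $e_1$, namely $(W_3,V_2,B_{e_1})$, are still remembered. Player 3 is now using the same action as she was then, and each of those copies contributes 1 to her regret sum for $[e_2,0]$. Her other remembered uses of that action are earlier basic periods and the current period. By (4), she can switch to $[e_2,0]$. Then $\star$ is a better reply for player 2, and $a^*$ is accessible.

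*Step 3: Rounds.* For the converse, fix any $m$ and start from the monomorphic state of $(V_5,W_6,[e_5,0])$.

A *round* on $e=(v,w)$ is a stretch of play that starts with $(V_v,W_w,[e,0])$ and has three successive nonempty parts. Their profiles and better replies, read off from Step 1, are as follows.

| Part | Profiles | Reader | Watcher | Player 3 |
|---|---|---|---|---|
| I | $A_v\times\{W_w\}\times C_e$ | only within $A_v$ | only $V_w$, and only against $(v,d)$ | only within $C_e$ |
| II | $A_v\times\{V_w\}\times C_e$ | only the actions $W_u$ | none | none |
| III | $\{W_u\}\times\{V_w\}\times C_e$, for one $u$ | none | none | only $[(w,u),0]$ |

The round is finished when player 3 moves to $[(w,u),0]$, which starts a round on $(w,u)$. We count the initial $m$ periods as part of round 0.

Suppose that play so far consists of rounds. Let $T_r$ be the length of round $r$, and let $T_r'$ be the length of its Part I. Let $x^r_l$ count the periods of Part I in which $[e,l]$ is played, and put $x^r=(x_1^r,\dots,x_d^r)$.

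Let round $r\ge1$ be finished, on the arc $e=(v,w)$, and let $e^-$ be the arc of round $r-1$. We claim that

$$T'_r>\kappa(e^-)\min\{T_{r-1},\,m-T_r\}, \tag{5}$$

and that, if $T_{r-1}+T_r\le m$,

$$x^r\ge L_{e^-}x^{r-1},\qquad\text{and}\qquad x^r\ge T'_{r-1}\,p\ \ \text{ if } e^-=e_7. \tag{6}$$

Since the watcher moved, $(v,d)$ was played in Part I. Player 3 can move to $[e,l]$ with $l\geq1$ only after $(v,l-1)$ has been played. The reader can move to $(v,i)$ only after some $[e,l]$ with $l\ge i$ has been played. (Step 4 verifies that remembered periods of earlier rounds cannot enable these switches.) Hence $(v,0),\dots,(v,d)$ are first played in this order, and no $[e,l]$ with $l>i$ precedes the first $(v,i)$.

Until $(v,0)$ is first played, the profile is $(V_v,W_w,[e,0])$. So the first switch to $(v,0)$ is from $V_v$. Its positive terms total at most $x_0^r$. Every remembered period of Parts II and III of round $r-1$ contributes at most $-3$.

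For $i\ge1$, before $(v,i)$ is first played it is a better reply only at $(W_v,W_w,[e,i])$. So the first switch to it is from $W_v$, and its positive terms total at most $x_i^r$. Every remembered period of Part I of round $r-1$ contributes $-L_{e^-}(i,l)$ if player 3 played $[e^-,l]$ with $l\ge1$, and $-3$ otherwise.

All $d+1$ of these regret sums are positive. If $T_{r-1}+T_r\le m$, all of round $r-1$ is remembered, and (6) follows. In general, if $T_r<m$, the last $\min\{T_{r-1},m-T_r\}$ periods of round $r-1$ are remembered throughout round $r$. Each of them contributes at most $-\kappa(e^-)$ to the total of the $d+1$ sums. This gives (5), which is trivial if $T_r\ge m$.

Writing $\kappa=\kappa(e^-)$, we get from (5) that

$$T_r>\min\Big\{\kappa T_{r-1},\ \frac{\kappa m}{1+\kappa}\Big\}. \tag{7}$$

Since $T_0\ge m$, induction shows that every finished round is longer than $m/4$, and that every finished round on $e_5$ is longer than $3m/4$.

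*Step 4: If (3) fails for all $P$, then $S(G)=\emptyset$.* We first show that a finished round $r$ on $e_2$ has $T_r\ge m/2$. Suppose not, and let $s$ be the last earlier round on $e_6$. The arcs of rounds $s,\dots,r-1$ have $\kappa=1$, so (7), applied backward, gives

$$T_s<T_{s+1}<\dots<T_r<m/2 .$$

By (5), $T'_{s+1}>T_s>m/4$. By (6), $x^{s+2}\ge\frac m4p$, and then $x^r\ge\frac m4\operatorname{diag}(h)Pp$, where $P$ is the product along the cycles traversed. Thus $T_r\ge\frac m4\,h\cdot Pp\ge m/2$, a contradiction. By (7), the following round, on $e_3$, is longer than $m/2$.

We now prove by induction on $r$ that round $r$ has the form described in Step 3, and that the only switch that earlier rounds can enable during it is from $W_v$ to $V_v$. By the induction hypothesis, the bounds just obtained apply to all earlier rounds.

Since finished rounds are longer than $m/4$, at most four earlier rounds are remembered. These and the current round involve at most seven consecutive nodes of a walk, which are distinct. So the reader's actions in $A_v$ were used in remembered earlier rounds only when she was the watcher of round $r-1$ and in Part III of round $r-2$. Her only better reply there was from $W_v$ to $V_v$. The watcher's action $W_w$ was used only in Part III of round $r-1$, where she had no better reply. The actions $V_w$ and $W_u$ were not used at all.

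No action in $C_e$ was used in a remembered earlier round either. Only the shared action needs checking. If $e=e_1$, none of the four preceding rounds is on $e_4$. If $e=e_4$, the rounds on $e_2$ and $e_3$ together lasted more than $m$ periods, so the round on $e_1$ has been forgotten.

Consequently, every switch other than the one from $W_v$ to $V_v$ must be enabled by a period of the current round. The table in Step 3 now determines the possible moves:

- In Part I, the reader stays in $A_v$, player 3 stays in $C_e$, and the watcher can move only to $V_w$.
- In Part II, the watcher stays at $V_w$, player 3 stays in $C_e$, and the reader can leave $A_v$ only for some $W_u$.
- In Part III, players 1 and 2 stay put, and player 3 can leave $C_e$ only by starting the next round.

This completes the induction. Play always lies in some round, so $a^*$ is never reached and $m\notin S(G)$. □
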